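# Universal Rates for Multiclass and List Learning, in Expectation and Almost Surely

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke, Moran and Zhang (2023) showed that the optimal universal rate of a multiclass hypothesis class with countably many labels is exponential, nearly linear, or arbitrarily slow. Pabbaraju (2026) removed the logarithms from the middle rate. These results concern the expected error of a learner that outputs one label, and their lower bounds hold along a subsequence of sample sizes. We strengthen the trichotomy in all three respects. We prove it for learners that output lists of any fixed size. We determine the optimal rates along almost every sample path: the error is eventually zero, or obeys a law of the iterated logarithm, or decays arbitrarily slowly. In the middle case the optimal value of $\limsup_n n\,\mathrm{er}(\hat h_n)/\ln\ln n$ is exactly $1$ for every class and list size, and one learner attains it together with expected error $O(1/n)$. Finally, in the two slower cases we prove lower bounds valid at every large sample size, of orders $1/n$ and $\ln n/n$. Neither order can be increased in general.

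## 1 Introduction

Multiclass PAC learnability is characterized by the DS dimension (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022). When there are many labels, one often allows the learner to output a list of $\ell$ candidates. The corresponding parameter is the $\ell$-DS dimension of Charikar and Pabbaraju (2023).

PAC bounds let the distribution change with the sample size. Universal learning, introduced by Bousquet et al. (2021), fixes the distribution and asks how quickly the error decays. Their binary trichotomy was extended to finite label spaces by Kalavasis, Velegkas and Karbasi (2022), and to countable label spaces by Hanneke, Moran and Zhang (2023). In the latter theorem, a class without an infinite Littlestone tree has rate $e^{-n}$, and a class with an infinite DSL tree requires arbitrarily slow rates. Every other class has a rate between $1/n$ and $\log^2 n/n$. Pabbaraju (2026), building on Hanneke et al. (2026), showed that this middle rate is $1/n$.

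A bound on expectations does not say how large the error can become along the data sequence that is actually observed. For classes of finite dimension, the tail bounds of Aden-Ali et al. (2023) give an almost sure rate $O(\ln\ln n/n)$ if the learner retrains at geometrically spaced times. That argument does not identify the constant, and it does not cover classes of infinite dimension.

**Contributions.** Theorem 1 gives the trichotomy for every list size, both in expectation and almost surely. In the middle case the optimal almost sure constant is $1$. In contrast, the optimal constant in the expected rate grows with a dimension of the class (Bousquet et al., 2023). Theorem 1 also gives lower bounds at all large sample sizes, and Theorem 2 bounds the second-order almost sure term from both sides.

For $\ell=1$, the expected rates with lower bounds along subsequences are the earlier results just described, and the almost sure statement in the exponential case is implicit in the proofs of Bousquet et al. (2021). To our knowledge, the exact almost sure trichotomy has not been published even for binary labels.

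**Outline.** Sections 1.1–1.3 contain the model, the results and open questions. Section 2 gives examples, and Section 3 describes the arguments and their sources. Full proofs are in the appendices.

### 1.1 The learning problem and the universal rates

Fix $\ell\ge1$, a Polish space $\mathcal X$, and a countable label space $\mathcal Y$ with $|\mathcal Y|>\ell$. The class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is assumed *measurable*: $\mathcal H=\{\mathsf h(\theta,\cdot):\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $\mathsf h$.

A *predictor* $h$ assigns a set of at most $\ell$ labels to each instance. Its error under a distribution $P$ is
$$\mathrm{er}(h)=P\{(x,y):y\notin h(x)\}.$$
For $\ell=1$ this is ordinary multiclass classification, since filling an empty list cannot increase the error. We call $P$ *realizable* if $\inf_{h\in\mathcal H}P(h(x)\ne y)=0$.

A *learner* is a sequence of universally measurable maps that take $n$ examples and an instance to a list. We run it on one infinite i.i.d. sequence from $P$ and write $\hat h_n$ for the predictor obtained from the first $n$ examples. The positive constants $C,c$ may depend on $P$.

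### 1.2 Main results

An *$\ell$-pseudo-cube* is a finite nonempty set $Q\subseteq\mathcal Y^k$ such that, for every $\mathbf y\in Q$ and every coordinate $i$, at least $\ell$ other members of $Q$ differ from $\mathbf y$ only at $i$. The *$\ell$-DS dimension* of a set of labelings is the largest number of coordinates on which its projection contains an $\ell$-pseudo-cube.

**Definition (trees).** Let $(k_\tau)_{\tau\ge1}$ be positive integers. In an *infinite tree of type $(k_\tau)$*, each node at level $\tau$ carries a tuple $\mathbf x\in\mathcal X^{k_\tau}$ and an $\ell$-pseudo-cube $Q\subseteq\mathcal Y^{k_\tau}$. The root has level $1$. The node has one child for each labeling $\mathbf y\in Q$ of $\mathbf x$. The labels along every finite path from the root must agree with some member of $\mathcal H$. The tree is an *$\ell$-Littlestone tree* if $k_\tau=1$ for all $\tau$, and an *$\ell$-DSL tree* if $k_\tau=\tau$.

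For $\ell=1$, the existence of these trees agrees with the definitions of Hanneke, Moran and Zhang (2023). Finite list Littlestone trees were introduced by Moran et al. (2023). An infinite $\ell$-DSL tree yields an infinite $\ell$-Littlestone tree: at each node, keep the first instance and $\ell+1$ children that label it differently. Hence exactly one case of the following theorem applies.

Call $\mathcal H$ *nondegenerate* if some $\ell+1$ hypotheses agree at one instance and take pairwise distinct values at another.

**Theorem 1.** *Let $\mathcal H$ be measurable and let $\ell\ge1$.*

**(a)** *Suppose $\mathcal H$ has no infinite $\ell$-Littlestone tree. Some learner satisfies, for every realizable $P$,*
$$\Pr(\mathrm{er}(\hat h_n)>0)\le Ce^{-cn}.$$
*Its expected error is therefore exponentially small, and almost surely its error is eventually zero. If $\mathcal H$ is nondegenerate, every learner has a realizable $P$ with $\mathbb E\,\mathrm{er}(\hat h_n)\ge2^{-n-1}$ infinitely often.*

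**(b)** *Suppose $\mathcal H$ has an infinite $\ell$-Littlestone tree but no infinite $\ell$-DSL tree. A single learner satisfies, for every realizable $P$,*
$$\mathbb E\,\mathrm{er}(\hat h_n)\le\frac Cn\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{n\,\mathrm{er}(\hat h_n)}{\ln\ln n}\le1\quad\text{a.s.}$$
*Conversely, every learner has a realizable distribution with $\mathbb E\,\mathrm{er}(\hat h_n)\ge c/n$ for all large $n$, and a realizable distribution for which the limit superior is almost surely at least $1$.*

**(c)** *Suppose $\mathcal H$ has an infinite $\ell$-DSL tree. Some learner has $\mathrm{er}(\hat h_n)\to0$ almost surely for every realizable $P$. For every learner and every $R(n)\to0$, there are a realizable $P$ and integers $n_1<n_2<\cdots$ such that:*

- *$\mathbb E\,\mathrm{er}(\hat h_{n_i})\ge R(n_i)$ for all large $i$;*
- *almost surely, $\mathrm{er}(\hat h_{n_i})\ge R(n_i)$ for all large $i$;*
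- *$\mathbb E\,\mathrm{er}(\hat h_n)\ge c\ln n/n$ for all large $n$.*

Example 3 shows that the order $\ln n/n$ in (c) cannot be increased. The next theorem refines (b).

**Theorem 2.** *In case (b), some learner satisfies, for every realizable $P$, almost surely for all large $n$,*
$$n\,\mathrm{er}(\hat h_n)\le\ln\ln n+(\ln\ln\ln n)^{2+o(1)}.$$
*Every learner has a realizable $P$ such that, almost surely for infinitely many $n$,*
$$n\,\mathrm{er}(\hat h_n)\ge\ln\ln n+(1-o(1))\ln\ln\ln n.$$
*The $o(1)$ terms depend only on $n$ and $\ell$.*

### 1.3 Future direction

We do not determine whether the exponent $2$ in Theorem 2 is needed for some class. The learner of Theorem 2 also differs from that of Theorem 1(b). We do not know whether its second-order bound can be achieved together with expected error $O(1/n)$.

## 2 Examples

**Example 1 (the list size changes the rate).** Let $\mathcal X$ be the set of finite words over $\{1,2,3\}$, and let $\mathcal Y=\mathbb N$. For an infinite word $\omega$, set $h_\omega(x)=\omega_{|x|+1}$ if $x$ is a prefix of $\omega$, and $h_\omega(x)=1$ otherwise. Let $\mathcal H$ consist of these functions and all functions into $\{1,2\}$.

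Clearly $\mathcal H$ is in case (c) for $\ell=1$ and in case (a) for $\ell=3$. For $\ell=2$, the words form an infinite $2$-Littlestone tree. If $x\ne x'$ and $|x|\le|x'|$, then the label $3$ at $x'$ determines the label at $x$. So no pair of instances carries a $2$-pseudo-cube, and the class is in case (b).

**Example 2 (the constant is $1$ without PAC learnability).** Partition $\mathbb N$ into finite blocks of unbounded size. On the disjoint union of $\mathbb R$ and $\mathbb N$, take the binary functions that are thresholds on $\mathbb R$ and vanish on $\mathbb N$ outside one block. The VC dimension is infinite, and the thresholds give an infinite Littlestone tree. Any shattered pair contains a point of $\mathbb N$, and labeling that point $1$ leaves a class of finite VC dimension. Thus there is no infinite DSL tree, and case (b) applies with $\ell=1$.

**Example 3 (the order $\ln n/n$ is attained).** Let $\mathcal X=\{(k,j):1\le j\le k\}$, arranged in rows indexed by $k$. For each $g:\mathcal X\to[\ell+1]$, define
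$$h_g(k,j)=\big(g(k,j),\ g|_{\text{rows }1,\dots,k-1}\big).$$
Placing row $k$ at level $k$ gives an infinite $\ell$-DSL tree.

An example from row $k$ reveals all labels in earlier rows. Consider the learner that uses this information and memorizes its sample. If $q_k$ is the total mass of rows $k,k+1,\dots$, its expected error is at most $q_k+e^{-nq_k}$. If every $q_k$ is positive, this is at most $(2+o(1))\ln n/n$ along the sequence $n=\lceil q_k^{-1}\ln(1/q_k)\rceil$. Otherwise the support is finite and the expected error decays exponentially.

## 3 Technical Overview

### 3.1 Exponential rates

Following Bousquet et al. (2021) and Hanneke, Moran and Zhang (2023), we use a winning strategy in an infinite game to learn a set of label patterns that have probability zero. In the Littlestone game, at most $\ell$ labels remain allowed at each instance. A vote over independent runs then gives the exponential rate.

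### 3.2 Linear rates

In the DSL game, the allowed patterns have finite $\ell$-DS dimension. We apply the one-inclusion method (Haussler, Littlestone and Warmuth, 1994) with the bound of Pabbaraju (2026). This gives a rule with boundedly many leave-one-out errors.

The main task is to obtain error $(t+o(t))/n$ with failure probability about $e^{-t}$, where $t\approx\ln\ln n$. The compression argument of Littlestone and Warmuth (1986) has the right coefficient on $t$, but it pays $\ln n$ for each retained example, which is far more than $t$.

We reserve a vanishing fraction of the data to make every voter accurate from the start. Each voter may then retain only examples missed by earlier voters. There are only $\mathrm{poly}(t)$ such examples, so each retained one costs $O(\ln t)$. Moreover, $O(\ln t)$ rounds of boosting make the vote correct on all the unreserved data. Boosting as a route to compression comes from Freund (1995) and David, Moran and Yehudayoff (2016), and our weight doubling is as in Clarkson (1995).

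To keep expected error $O(1/n)$, we first try a vote of $\ell+2$ predictors, each trained on mistakes of its predecessors. This is in the spirit of Schapire (1990) and Simon (2015). We switch to boosting only when those predictors make unusually many mistakes.

### 3.3 Lower bounds

As in the earlier universal lower bounds, we place the distribution on a random branch of the tree. The term $\ln\ln n$ arises when a level remains unobserved for unusually long. The same mechanism governs the minimum of uniform random variables (Robbins and Siegmund, 1972). To obtain bounds at every large $n$, we spread the unobserved mass over many points and use concentration.

## Appendix A. Preliminaries

### A.1 Notation and quoted results

Write $L=\ell+1$ and $\mathcal Z=\mathcal X\times\mathcal Y$. A predictor $h$ *misses* $(x,y)$ if $y\notin h(x)$. Let $M(h)$ be the set of examples it misses.

The *vote* of $r$ predictors outputs every label missed by fewer than $r/L$ of them. Each such label lies in more than $r\ell/L$ lists. The lists have at most $r\ell$ entries in total, so the vote outputs at most $\ell$ labels.

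We use the following results.

**(F1)** (Bousquet et al., 2021, Theorem B.1.) Consider an infinite two-player game in which the first player moves in Polish spaces and the second in countable sets. Suppose the set of plays won by the second player is coanalytic, and each such win is decided after finitely many rounds. If the first player has no winning strategy, then the second has a universally measurable winning strategy.

**(F2)** (Pabbaraju, 2026, Theorem 1 and Section 2.2, using the orientation lemma of Hanneke et al., 2026.) Let $V\subseteq\mathcal Y^q$ be finite, with $\ell$-DS dimension at most $d$. There are lists $O(i,u)$ of size at most $\ell$, indexed by $i\in[q]$ and $u\in\mathcal Y^{q-1}$, such that
$$|\{i:f_i\notin O(i,f_{-i})\}|\le d\qquad\text{for all }f\in V.$$

**(F3)** (Hanneke et al., 2021.) On a separable metric space with countably many labels, there is a classification rule whose error converges almost surely to the Bayes error under every distribution.

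**(F4)** (Kochen and Stone, 1964.) If $\sum_k\Pr(G_k)=\infty$, then
$$\Pr(G_k\text{ infinitely often})\ge\limsup_{m\to\infty}\frac{(\sum_{k\le m}\Pr(G_k))^2}{\sum_{j,k\le m}\Pr(G_j\cap G_k)}.$$

### A.2 Pattern avoidance

Call $F\subseteq\mathcal Z^K$ *blocking* if, for every $\mathbf x\in\mathcal X^K$ and every $\ell$-pseudo-cube $Q\subseteq\mathcal Y^K$, some $\mathbf y\in Q$ has $(\mathbf x,\mathbf y)\in F$.

**Lemma 3.** *Suppose $\mathcal H$ has no infinite tree of type $(k_\tau)$. From the first $s$ examples one can construct an arity $K_s\in\{k_\tau:\tau\ge1\}$ and a blocking set $F_s\subseteq\mathcal Z^{K_s}$, in a jointly universally measurable way, with the following property. For every realizable $P$, almost surely $(K_s,F_s)$ is eventually constant, and its final value $(K,F)$ satisfies $P^K(F)=0$.*

*Proof.* In round $\tau$ of a game, the first player chooses $\mathbf x\in\mathcal X^{k_\tau}$ and an $\ell$-pseudo-cube $Q\subseteq\mathcal Y^{k_\tau}$. The second chooses $\mathbf y\in Q$, formally by playing an integer that is read modulo $|Q|$. The second player wins once the chosen labels are inconsistent with $\mathcal H$.

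There are countably many pseudo-cubes. Consistency of a finite sample is an analytic condition, being the projection along $\Theta$ of a Borel condition. A winning strategy for the first player would give an infinite tree. Hence (F1) gives a universally measurable winning strategy $\sigma$ for the second player.

Maintain a position $v$ of the game, initially empty. If its next round is $\tau$, set
$$F(v)=\{(\mathbf x,\sigma(v,\mathbf x,Q)):\mathbf x\in\mathcal X^{k_\tau},\ Q\subseteq\mathcal Y^{k_\tau}\text{ an }\ell\text{-pseudo-cube}\}.$$
This set is blocking. Read the next $k_\tau$ unused examples as a pair $(\mathbf x,\mathbf y)$. If the pair belongs to $F(v)$, extend $v$ by this round, using the first suitable $Q$ in a fixed enumeration. Otherwise keep $v$. Repeat until too few of the $s$ examples remain, and return the current arity and set. Only compositions and countable case distinctions are involved, so universal measurability is preserved.

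Almost surely every finite part of the data is consistent with $\mathcal H$, because a hypothesis of error $\varepsilon$ fits $n$ examples with probability at least $1-n\varepsilon$. Since $\sigma$ wins, the position is extended only finitely often. When a position is reached, the unread examples are i.i.d. and independent of the past. So a position whose set $F(v)$ has positive probability is almost surely left. The final set therefore has probability zero. ∎

## Appendix B. Exponential Rates

*Proof of Theorem 1(a).* Apply Lemma 3 with $k_\tau=1$, and put $g_s(x)=\{y:(x,y)\notin F_s\}$. Every set of $L$ labels is an $\ell$-pseudo-cube, so $|g_s(x)|\le\ell$. Also $\Pr(\mathrm{er}(g_s)>0)\to0$.

We use the validation scheme of Bousquet et al. (2021). For each $s\le n/2$, train $\lfloor n/(2s)\rfloor$ copies of $g_s$ on disjoint blocks from the first half of the sample. Let $\hat s$ be the least $s$ for which at most a fraction $1/(2L)$ of the copies miss an example in the second half. Output the vote of these copies. If no such $s$ exists, output a fixed predictor.

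Choose $s^*$ with $\Pr(\mathrm{er}(g_{s^*})>0)\le1/(4L)$. Then choose $\varepsilon>0$ with $\Pr(0<\mathrm{er}(g_s)<\varepsilon)\le1/(8L)$ for all $s\le s^*$. By Hoeffding's inequality and a union bound, the following hold with probability at least $1-Ce^{-cn}$:

- At most a fraction $1/(2L)$ of the copies for $s^*$ have positive error.
- For each $s\le s^*$, at most a fraction $1/(4L)$ of the copies have error in $(0,\varepsilon)$.
- Every copy with $s\le s^*$ and error at least $\varepsilon$ misses an example in the second half.

Copies of error zero almost surely miss no example in the second half. Hence $\hat s\le s^*$, and at most a fraction $3/(4L)$ of the selected copies have positive error. Their vote has error zero.

For the lower bound, nondegeneracy gives realizable distributions $P_j$ uniform on $\{(x,y),(x',y_j)\}$, with $y_1,\dots,y_L$ distinct. With probability $2^{-n}$ the sample consists only of $(x,y)$, and the resulting list at $x'$ omits some $y_j$. One value of $j$ is omitted for infinitely many $n$. ∎

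## Appendix C. Linear Rates

### C.1 Lower bounds

Prune an infinite $\ell$-Littlestone tree to $L$ children per node. Choose a branch $\omega=(\omega_1,\omega_2,\dots)$ by independent uniform choices, and let $z_k$ be its $k$th labeled example. Given $1=q_1>q_2>\cdots$ tending to zero, put
$$p_k=q_k-q_{k+1},\qquad P_\omega=\sum_kp_k\delta_{z_k}.$$
Every finite part of the branch is consistent with $\mathcal H$, so $P_\omega$ is realizable.

Generate the data as $z_{\kappa_1},z_{\kappa_2},\dots$, where the $\kappa_i$ are i.i.d. with law $(p_k)$ and independent of $\omega$. Let $G_{n,k}=\{\kappa_1,\dots,\kappa_n<k\}$. On this event, $\hat h_n$ is determined by $\kappa$ and $\omega_{<k}$, while the label of $z_k$ is still uniform on $L$ values. Thus
$$\Pr\big(z_k\in M(\hat h_n)\mid\kappa,\omega_{<k}\big)\ge1/L\qquad\text{on }G_{n,k}.\tag{1}$$

**Expected error.** Take $q_k=1/k$, so that $\Pr(G_{n,2n})\ge1/2$. For $2n\le k<4n$, define
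$$V_k=\Pr\big(G_{n,2n},\ z_k\in M(\hat h_n)\mid\omega\big).$$
This is a $[0,1]$-valued function of $\omega_{\le k}$, and (1) gives $\mathbb E[V_k\mid\omega_{<k}]\ge1/(2L)$. By Azuma's inequality, $\sum_kV_k\ge n/(2L)$ except with probability $e^{-n/(16L^2)}$. In this range $p_k\ge1/(16n^2)$. By Borel–Cantelli, almost every $\omega$ therefore satisfies
$$\mathbb E[\mathrm{er}(\hat h_n)\mid\omega]\ge\frac1{32Ln}\qquad\text{for all large }n.$$

**Sample paths.** Now take $q_{k+1}=q_k/\ln^2(k+3)$. For $k\ge3$, put
$$n_k=\left\lceil\frac{\ln k+\ln\ln k}{q_k}\right\rceil,\qquad G_k=G_{n_k,k}.$$
Then $\Pr(G_k)=(1-q_k)^{n_k}\sim1/(k\ln k)$, which is not summable. For $j<k$,
$$\Pr(G_j\cap G_k)=(1-q_j)^{n_j}(1-q_k)^{n_k-n_j}\le\Pr(G_j)\Pr(G_k)(1-q_k)^{-n_{k-1}}.$$
The last factor tends to $1$ because $n_{k-1}q_k\to0$. By (F4), almost surely infinitely many $G_k$ occur.

Condition on $\kappa$. The event $G_k\cap\{z_k\in M(\hat h_{n_k})\}$ depends only on $\omega_{\le k}$. By (1) and Lévy's conditional Borel–Cantelli lemma, infinitely many of these events occur almost surely. On each of them,
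$$n_k\,\mathrm{er}(\hat h_{n_k})\ge n_kp_k\ge\ln k+\ln\ln k-o(1).$$
Since $\ln n_k=(2+o(1))k\ln\ln k$, the right side is $\ln\ln n_k+(1-o(1))\ln\ln\ln n_k$. Fubini's theorem gives a fixed $\omega$ for which this happens infinitely often almost surely. This proves the lower bounds in Theorems 1(b) and 2.

### C.2 A leave-one-out rule

A *rule* $A$ maps finite sequences of examples to predictors and depends only on the set of entries. Call $A$ *$d$-good for $P$* if the following holds almost surely for an i.i.d. sequence from $P$. Every finite sequence $w$ formed from its entries, with repetitions allowed, satisfies
$$|\{i:w_i\in M(A(w_{-i}))\}|\le d.$$

Suppose $B\sim P^b$, and $S$ is selected from a separate i.i.d. sample, independently of $B$. A fresh test example is exchangeable with the entries of $B$. So a $d$-good rule satisfies
$$\mathbb E\big[\mathrm{er}(A(B,S))\mid S\big]\le\frac d{b+1}.\tag{2}$$

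**Lemma 4.** *Suppose $\mathcal H$ has no infinite $\ell$-DSL tree. From $N^2$ examples one can construct a rule $A_N$, jointly universally measurable in all inputs, with the following property. For every realizable $P$ there is $d$ such that, for all large $N$, the rule $A_N$ is $d$-good outside an event of probability $e^{-N/(8L^2)}$.*

*Proof.* We first choose the lists in (F2) measurably. Fix $q$ and $K$, and encode both $V\subseteq\mathcal Y^q$ and the list system $O$ as binary sequences. The pairs $(V,O)$ satisfying the conclusion of (F2) with bound $K$ form a compact set. By (F2) and compactness, every $V$ of $\ell$-DS dimension at most $K$, finite or not, admits such an $O$. Let $O_V$ be the lexicographically least one. The map $V\mapsto O_V$ is Borel, since the sets $V$ admitting an $O$ with a given finite prefix form a compact set.

Let $F\subseteq\mathcal Z^K$ be blocking, and fix a Borel linear order on $\mathcal X$. For a finite $U\subseteq\mathcal X$, listed in this order, let $V(U)$ consist of the labelings of $U$ in which no $K$-tuple of distinct labeled points lies in $F$. Projections of pseudo-cubes are pseudo-cubes, so $V(U)$ has $\ell$-DS dimension less than $K$.

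Define $A_F(S)(x)$ as follows. If $S$ gives two labels to some instance, output $\emptyset$. Otherwise, if $x$ occurs in $S$, output its label. In the remaining case, let $U$ consist of $x$ and the instances of $S$. Output $O_{V(U)}(i,u)$, where $i$ is the position of $x$ and $u$ lists the labels of the other points.

If $P$ is realizable and $P^K(F)=0$, then $A_F$ is $K$-good. Indeed, almost surely every sequence $w$ formed from the data labels its instance set $U$ by some $f\in V(U)$. A repeated entry is predicted correctly when one copy is left out. An unrepeated entry, at position $i$ of $U$, is missed exactly when $f_i\notin O_{V(U)}(i,f_{-i})$.

Now run Lemma 3 independently on $N$ blocks of $N$ examples. Let $A_N$ be the vote of the resulting rules $A_F$. There is $d_0$ such that, for large $N$, each run has $K\le d_0$ and $P^K(F)=0$ with probability at least $1-1/(4L)$. By Hoeffding's inequality, at most $N/(2L)$ runs fail, except with probability $e^{-N/(8L^2)}$.

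When at most $N/(2L)$ runs fail, each leave-one-out miss of the vote is a miss of at least $N/(2L)$ successful runs. These runs have at most $Nd_0$ misses in total. Thus $A_N$ is $2Ld_0$-good. ∎

### C.3 Counting chains of predictors

In Sections C.3–C.5 the rule $A$ and the distribution $P$ are fixed. Let $r,J,k$ be positive integers. The data consist of a *main sample* $Z_1,\dots,Z_n$ and *side blocks* $B_{j,a}$ for $j\in[r]$ and $a\in[J]$. All examples are independent draws from $P$.

A *code* of length $e\le r$ is a sequence
$$\pi=((a_1,T_1),\dots,(a_e,T_e)),\qquad a_j\in[J],\quad T_j\subseteq[n],\quad|T_j|\le k.$$
It defines predictors $h_j=A(B_{j,a_j},Z_{T_j})$.

- The code is a *chain* if, for every $j$, each $Z_i$ with $i\in T_j$ is missed by one of $h_1,\dots,h_{j-1}$.
- A chain is *$\mu$-light* if all its predictors, except possibly the last, have error at most $\mu/n$.
- A chain of length $r$ is *$(m,s)$-certified* if each predictor misses at most $m$ main examples and their vote misses at most $s$.

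Certification can be checked from the data.

Let $\mathcal F_\pi$ be generated by all side blocks and by the at most $rk$ main examples named in $\pi$. It determines the predictors of $\pi$ and whether $\pi$ is a $\mu$-light chain. The other main examples are i.i.d. and independent of $\mathcal F_\pi$.

**Lemma 5.** *Put $\Gamma=J(1+rk+r\mu)^k$. Suppose events $G_\pi$ satisfy $\Pr(G_\pi\mid\mathcal F_\pi)\le\rho$. Then the probability that $G_\pi$ occurs for some nonempty $\mu$-light chain is at most $r\Gamma^r\rho$.*

*Proof.* A code $\pi$ has a $\mu$-light extension only if it is a chain whose predictors all have error at most $\mu/n$. The union of their miss sets then has mass at most $r\mu/n$, and the next set $T$ must name examples in this union. Split $T$ into $\alpha$ previously named indices and $\beta$ new ones. Given $\mathcal F_\pi$, the expected number of choices for $T$ is at most
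$$\sum_{\alpha+\beta\le k}(rk)^\alpha\binom n\beta\Big(\frac{r\mu}n\Big)^\beta\le(1+rk+r\mu)^k.$$
By induction from the empty code, the expected number of $\mu$-light chains of length $j$ is at most $\Gamma^j$. Now sum over codes, conditioning on $\mathcal F_\pi$ in each term. ∎

The bound in the next lemma does not depend on $n$.

**Lemma 6.** *Let $m\ge1$, $s\ge0$ and $u>0$, and put $w=2rJ(k+m+u)$. The probability that the vote of some $(m,s)$-certified chain has error greater than $u/n$ is at most $w^{3rk+s}e^{-u}$.*

*Proof.* Consider a predictor determined by $\mathcal F_\pi$ whose error exceeds $u/n$. For $0<\theta<1$, apply Markov's inequality to $\theta^X$, where $X$ counts its misses among the unnamed main examples. Its conditional probability of having at most $s$ misses is at most
$$\theta^{-s}\exp\big(rk-(1-\theta)u\big).\tag{3}$$
With $\theta=1/(u+1)$, this is at most $(u+1)^se^{rk+1-u}$.

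Set $\mu=2(m+u)$. Applying (3) with $(m,\mu,1/2)$ in place of $(s,u,\theta)$ shows that a predictor of error greater than $\mu/n$ has at most $m$ misses with conditional probability at most $e^{rk-u}$.

Suppose a certified chain has a vote of error greater than $u/n$. If all its predictors have error at most $\mu/n$, it is a light chain on which the first event occurs. Otherwise, truncate it at the first predictor of larger error. This gives a light chain on which the second event occurs. Lemma 5 bounds the total probability by
$$4r\,\Gamma^r(u+1)^se^{rk-u}.$$
Finally, $\Gamma\le w^k$, and each of $4r$, $u+1$ and $\exp(1)$ is at most $w$. ∎

### C.4 A learner with sharp confidence

Given $d\in\mathbb N$ and $t\ge1$, choose
$$\lambda=\lceil\log_2(64Ldt)\rceil,\quad J=2^\lambda,\quad r=13L\lambda,\quad k=16Ld,\quad m=J^5.\tag{4}$$
Give each side block size $b=\lfloor n/(rJ^2)\rfloor$. The side blocks then use at most $n/J$ examples in total. Since $J\ge128$, $\lambda^2\le J$ and $Ld\le J/64$, we have
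$$r\le J^2,\qquad\Delta:=19\lambda rk\le J^3,\qquad\mu:=4drJ^2\le J^4.$$

**Lemma 7.** *If $A$ is $d$-good, then an $(m,0)$-certified chain exists with probability at least $1-e^{-t}$.*

*Proof.* We build a chain one round at a time. The construction may use $P$, since only existence is claimed.

Let $c_j(i)$ count the predictors among $h_1,\dots,h_j$ that miss $Z_i$. In round $j$, let $D$ be the distribution on $\{i:c_{j-1}(i)\ge1\}$ with weights proportional to $2^{c_{j-1}(i)}$. We seek a next predictor with
$$\mathrm{er}(h_j)\le\frac\mu n,\qquad D\{i:Z_i\in M(h_j)\}\le\frac1{4L}.\tag{5}$$
If no example has been missed yet, take $T_j=\emptyset$ and drop the second requirement.

Condition on the main sample and the blocks of earlier rounds. Take a block $B$ of round $j$, and let $T$ consist of $k$ independent draws from $D$. By (2), the expected error of $A(B,Z_T)$ is at most $d/(b+1)\le\mu/(4n)$. A further draw from $D$ is exchangeable with those $k$ draws, so the expected $D$-error is at most $d/(k+1)\le1/(16L)$.

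By Markov's inequality, (5) holds with probability at least $1/2$. Thus each of the $J$ blocks independently admits a suitable $T$ with probability at least $1/2$. We take the first suitable pair in a fixed order. All $r$ rounds succeed except with probability $r2^{-J}$.

Next we bound the numbers of misses. A predictor determined by $\mathcal F_\pi$ with error at most $\mu/n$ has more than $m$ misses with conditional probability at most $2^{rk-m}e^\mu$. Here $\Gamma\le J^{8k}$, so $r\Gamma^r\le2^{10\lambda rk}\le2^{J^3}$. Every initial segment of our chain is $\mu$-light. By Lemma 5, each constructed predictor has at most $m$ misses, except with probability
$$2^{2J^3+2J^4-J^5}\le2^{-J}.$$
The total failure probability is at most $(r+1)2^{-J}\le e^{-t}$.

Outside these failures, put $\Phi_j=\sum_{i:c_j(i)\ge1}2^{c_j(i)}$, so that $\Phi_0=0$. By (5) and the bound on misses,
$$\Phi_j\le\Big(1+\frac1{4L}\Big)\Phi_{j-1}+2m.$$
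Hence $\Phi_r\le8Lm\,e^{r/(4L)}\le J^62^{r/(2L)}$. Every $i$ therefore satisfies
$$c_r(i)\le6\lambda+6.5\lambda<r/L,$$
so the vote misses no main example. ∎

Define the learner $\mathsf B_{d,t}$ on $N$ examples as follows. It uses $n=N-\lfloor N/J\rfloor$ main examples and forms the side blocks from the rest. It outputs the vote of the first $(m,0)$-certified chain, or a fixed predictor if there is none.

**Proposition 8.** *If $A$ is $d$-good, the output $h$ of $\mathsf B_{d,t}$ satisfies*
$$\Pr\big(N\,\mathrm{er}(h)>t+2\Delta\big)\le2e^{-t},\qquad\text{where }\Delta=O\big(L^2d\ln^2(Ldt)\big).$$

*Proof.* Apply Lemma 6 with $s=0$ and $u=t+\Delta\le J^5$. Then $w\le J^9$, so $w^{3rk}\le e^\Delta$. Together with Lemma 7, this gives $n\,\mathrm{er}(h)\le t+\Delta$ except with probability $2e^{-t}$. It remains to use $N/n\le1+2/J$ and $t\le J/128$. ∎

### C.5 Preserving the expected rate

**Proposition 9.** *There are learners $\mathsf M_t$, built from $A$ without knowledge of $d$, with the following property. If $A$ is $d$-good and $t\ge t_0(d,\ell)$, then for every sample size $N$ the output $h$ satisfies*
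$$\mathbb E[N\,\mathrm{er}(h)]=O(L^2d),\qquad\Pr\big(N\,\mathrm{er}(h)>t+t^{4/5}\big)\le3e^{-t}.$$

*Proof.* Put $r'=L+1$, and use $n=N-\lfloor(r'+1)t^{-1/4}N\rfloor$ main examples. For large $t$, we have $N/n\le1+O_\ell(t^{-1/4})\le2$. The remaining examples suffice for two collections of side blocks. One consists of blocks $B'_1,\dots,B'_{r'}$ of size $b'=\lfloor nt^{-1/4}\rfloor$. The other is the collection from Section C.4, with $\lceil\ln t\rceil$ in place of $d$.

**The first candidate.** Partition $[n]$ into sets $I_1,\dots,I_{r'}$, each of size at least $\lfloor n/r'\rfloor$. Starting from $U_0=\emptyset$, define
$$T_j=\{i\in I_j:Z_i\in U_{j-1}\},\qquad h_j=A(B'_j,Z_{T_j}),\qquad U_j=U_{j-1}\cup M(h_j).$$
Let $g$ be the vote of $h_1,\dots,h_{r'}$. It misses an example only if at least two voters do. Hence
$$M(g)\subseteq\bigcup_j\big(M(h_j)\cap U_{j-1}\big).$$

Add a fresh test example to the examples indexed by $I_j$. Given $U_{j-1}$ and $B'_j$, these $|I_j|+1$ examples are exchangeable. Apply the leave-one-out bound to the sequence consisting of $B'_j$ and those of them that lie in $U_{j-1}$. This gives
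$$\mathbb E\,P\big(M(h_j)\cap U_{j-1}\big)\le\frac d{|I_j|+1}\le\frac{r'd}n.$$
Therefore $\mathbb E[n\,\mathrm{er}(g)]\le r'^2d$.

**Testing the first candidate.** Let $W=|\{i:Z_i\in U_{r'}\}|$. For $i\in I_j$, repeat the construction with $i$ deleted, and call the final union $U^{(i)}$. It is independent of $Z_i$, and (2) gives $\mathbb E\,P(U^{(i)})\le r'd/(b'+1)$.

The two runs have the same $U_{j-1}$. If $Z_i\in U_{j-1}$, then $Z_i\in U^{(i)}$. If $Z_i\notin U_{j-1}$, the runs coincide. In either case, $Z_i\in U_{r'}$ implies $Z_i\in U^{(i)}$. Thus $\mathbb EW\le r'dt^{1/4}$. With $m'=\lceil\sqrt t\rceil$, it follows that
$$\Pr(W>m')\le r'dt^{-1/4}.\tag{6}$$

When $W\le m'$, the predictors form an $(m',m')$-certified chain with parameters $(r,J,k)=(r',1,m')$. For large $t$, Lemma 6 gives
$$\Pr\big(W\le m',\ n\,\mathrm{er}(g)>t+t^{2/3}\big)\le\exp\big(O_\ell(\sqrt t\ln t)-t-t^{2/3}\big)\le e^{-t}.\tag{7}$$

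**The learner.** If $W>m'$ and the second collection of blocks admits an $(m,0)$-certified chain, output the vote $f$ of the first such chain. In all other cases output $g$.

For large $t$ we have $\lceil\ln t\rceil\ge d$, so by Lemma 7 the predictor $f$ exists except with probability $e^{-t}$. By Lemma 6 and (4), for all $u\ge t^{1/4}$,
$$\Pr\big(f\text{ exists},\ n\,\mathrm{er}(f)>u\big)\le\exp\big(O_\ell(\ln^3u)-u\big).\tag{8}$$
For large $t$, the right side is at most $e^{-t}$ at $u=t+t^{2/3}$, and its integral over $u\ge t^{1/4}$ is at most $1$.

Combining this with (7), the output satisfies $n\,\mathrm{er}(h)\le t+t^{2/3}$ except with probability $3e^{-t}$. By (6) and (8),
$$\mathbb E[n\,\mathrm{er}(h)]\le r'^2d+t^{1/4}\Pr(W>m')+1\le r'^2d+r'd+1.$$
Multiplying by $N/n=1+O_\ell(t^{-1/4})$ proves both claims. ∎

### C.6 Concluding proof

*Proof of the upper bounds in Theorems 1(b) and 2.* For large $j$, put
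$$n_j=\lceil e^{j/\ln j}\rceil,\qquad N_j=\lfloor n_j^{1/3}\rfloor,\qquad t_j=\ln j+2\ln\ln j.$$
For $n_j\le n<n_{j+1}$, the learner uses only the first $n_j$ examples. It builds $A_{N_j}$ from $N_j^2$ of them and runs $\mathsf M_{t_j}$ on the other $n'_j=n_j-N_j^2$. For small $n$ it outputs a fixed predictor. All selections are made among finitely many codes using empirical counts, so the learner is universally measurable.

Uniformly for $n_j\le n<n_{j+1}$,
$$\frac n{n'_j}=1+O(1/t_j),\qquad t_j=\ln\ln n+(3+o(1))\ln\ln\ln n.\tag{9}$$

Fix a realizable $P$ and take $d$ from Lemma 4. Condition on the examples used to build the rule, and apply Proposition 9. For large $j$,
$$\mathbb E\,\mathrm{er}(\hat h_n)\le O(L^2d/n'_j)+e^{-N_j/(8L^2)}=O(1/n).$$
The failure probabilities $3e^{-t_j}+e^{-N_j/(8L^2)}$ are summable, since $e^{-t_j}=1/(j\ln^2j)$. By Borel–Cantelli, almost surely
$$n'_j\,\mathrm{er}(\hat h_{n_j})\le t_j+t_j^{4/5}\qquad\text{for all large }j.$$
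The predictor is unchanged between $n_j$ and $n_{j+1}$, so (9) completes the proof of Theorem 1(b).

For Theorem 2, replace $\mathsf M_{t_j}$ by $\mathsf B_{d_j,t_j}$ with $d_j=\lceil\ln\ln t_j\rceil$. Eventually $d_j\ge d$. Proposition 8 and the same argument give, almost surely for all large $j$,
$$n'_j\,\mathrm{er}(\hat h_{n_j})\le t_j+O_\ell(\ln^2t_j\cdot\ln\ln t_j).$$
Now apply (9). ∎

## Appendix D. Arbitrarily Slow Rates

*Proof of Theorem 1(c).* Almost sure consistency follows from (F3). Fix a learner and a rate $R(n)\to0$.

**The distribution.** Start with $p_1=1/4$ and $n_0=0$. Recursively choose $n_i>n_{i-1}$ and then $p_{i+1}>0$ so that
$$R(n_i)\le\frac{p_i}{16L},\qquad p_{i+1}\le p_i^4,\qquad n_ip_{i+1}\le2^{-i-1}.$$
Put $N_i=\lfloor\ln(1/p_{i+1})/(8p_{i+1})\rfloor$. These integers increase strictly and satisfy $N_i\ge n_i$. Also $\sum_{j>i}p_j\le2p_{i+1}$.

Choose a branch $\omega$ of the infinite $\ell$-DSL tree by taking a uniformly random child at each node. Let $P_\omega$ spread mass $p_i$ uniformly over the $2N_i$ labeled examples at level $2N_i$ of the branch. Put the remaining mass on the labeled example at the root. This distribution is realizable.

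As in Section C.1, draw the levels and coordinates of the examples independently of $\omega$. Let $G_{n,i}$ be the event that none of the first $n$ examples comes from a level beyond $2N_i$. Its probability is at least $(1-2p_{i+1})^n$.

**Error on one level.** We claim that, for $n\le N_i$,
$$\Pr\Big(\mathrm{er}(\hat h_n)<\frac{p_i}{4L}\ \Big|\ G_{n,i}\Big)\le e^{-N_i/(8L)}.\tag{10}$$
Condition on the sampled levels and coordinates, on the branch before level $2N_i$, and on the observed labels at that level. On $G_{n,i}$ this fixes $\hat h_n$, and at least $N_i$ coordinates of the level are unobserved.

The label vector of the level was chosen uniformly from an $\ell$-pseudo-cube. Given all its other coordinates, any one coordinate is uniform on at least $L$ labels. Reveal the unobserved coordinates one at a time. Each is then missed with conditional probability at least $1/L$.

The number of missed coordinates therefore dominates a binomial variable with parameters $N_i$ and $1/L$. By Chernoff's bound, it is at least $N_i/(2L)$ except with probability $e^{-N_i/(8L)}$. Each coordinate has mass $p_i/(2N_i)$, which proves (10).

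**The subsequence.** By (10),
$$\Pr\big(\mathrm{er}(\hat h_{n_i})<R(n_i)\big)\le2^{-i}+e^{-N_i/(8L)}.$$
This is summable. Borel–Cantelli and Fubini's theorem give the almost sure assertion for almost every $\omega$.

The event $G_{n,i}$ is independent of $\omega$. By Markov's inequality, the probability in (10), conditioned also on $\omega$, exceeds $1/2$ only for a set of branches of probability at most $2e^{-N_i/(8L)}$. These bounds are summable over all $i$ and $n\le N_i$. Hence, for almost every $\omega$, all large $i$, and all $n\le N_i$,
$$\mathbb E[\mathrm{er}(\hat h_n)\mid\omega]\ge\frac{p_i}{8L}(1-2p_{i+1})^n.\tag{11}$$
Fix a branch with both properties. At $n=n_i$, the right side of (11) is at least $p_i/(16L)\ge R(n_i)$.

**Every large sample size.** Let $N_{i-1}<n\le N_i$ with $i$ large.

Suppose first that $n\le1/(4p_{i+1})$. Then (11) is at least $p_i/(16L)$. Since $n>\ln(1/p_i)/(8p_i)$ and $\ln x/x$ is eventually decreasing, we have $\ln n/n\le16p_i$. The expected error is therefore at least $\ln n/(256Ln)$.

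Suppose instead that $n>1/(4p_{i+1})$. Since $n\le N_i$,
$$(1-2p_{i+1})^n\ge e^{-4np_{i+1}}\ge p_{i+1}^{1/2}.$$
Also $p_i\ge p_{i+1}^{1/4}$. So (11) is at least $p_{i+1}^{3/4}/(8L)\ge(4n)^{-3/4}/(8L)$, which exceeds $\ln n/n$ for large $n$. ∎
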